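# A Sharp Threshold and Global Convergence Guarantees for Unmixing Lorentz PSFs without Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The recovery of several groups of spikes with known support, each blurred by a Lorentz point spread function of unknown width, is studied for crowded spectra. The lines are placed independently at random with a fixed density, so that their minimal separation tends to zero. The amplitudes are relaxed to complex values and eliminated by variable projection, and the mean of the resulting loss is computed exactly. The landscape is governed by the average number $\kappa$ of lines covering a point. With high probability there is no spurious stationary point if $\kappa\le1$, and the constant $1$ is sharp. An explicit correction of the gradient removes this threshold: the corrected descent converges linearly from every initialization at every density. It is exact without noise, and its error in white noise is optimal up to logarithmic factors. Finally, without the relaxation, a single close pair of lines is shown to be enough to create a spurious minimum.

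## I. Introduction

In point spread function (PSF) unmixing, one observes a sum of spike trains, each blurred by its own kernel, and seeks both the kernels and the amplitudes. In laser-induced breakdown spectroscopy (LIBS), the spikes are the emission lines of chemical species. Their wavelengths are tabulated, their widths depend on the plasma, and their amplitudes carry the concentrations. Magnetic resonance spectroscopy has the same structure, with complex amplitudes.

Michelena, Ferreira Da Costa and Picheral [1] cast this task as non-linear least squares over a manifold of PSFs, and bounded from below the radius of strong convexity around the ground truth. They later treated noise and variable projection [2], [3]. These guarantees are local and depend on the minimal separation $\Delta$ of the support. The certified region collapses as $\Delta\to0$, and initialization is left open [3]. Related results for unknown supports also assume separation, at least within each group [4]–[6]. Classical unimodality theorems in system identification [7] need no separation, but they let all poles move freely and do not cover pinned locations with shared widths.

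Spectra with many lines are not separated. Their classical statistical description, Goody's random band model [8], places Lorentz lines independently and uniformly. Among $n$ such lines at a fixed density, the closest two lie at a distance of order $1/n$. Adding lines therefore destroys the existing guarantees, although every line carries information on the same few widths. This raises the question of whether overlap really obstructs non-convex unmixing.

### A. Contributions and Organization of the Paper

We answer this question for the Lorentz manifold, the working example of [1], in the random band model. We obtain the global landscape of a projected least-squares loss in closed form, find the exact density at which it stops being benign, and give a first-order method that converges globally at every density. To our knowledge, these are the first global convergence guarantees for the problem of [1] that require no separation.

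Section I-B sets up the model. Section II states Theorems 1–3, which are proved in Section III. Section IV explains why the amplitudes are relaxed and treats concentration estimation. Section V concludes.

### B. Problem Formulation

There are $n$ lines, split into species $\mathcal S_1,\dots,\mathcal S_p$ of sizes $L_1,\dots,L_p$. Line $m$ has a known location $t_m$, a known species $i(m)$ and an unknown amplitude $\eta_m$. The unknown widths $\theta_i^\star$ lie in the interior of $\Theta=[\theta_-,\theta_+]\subset(0,\infty)$. We work on a circle of length $T$, with

$$x(t)=x_0+\sum_{m=1}^n\eta_m\,g_T(\theta^\star_{i(m)},t-t_m),$$

where $x_0$ is an unknown baseline and $g_T$ is the $T$-periodization of $g(\theta,t)=\theta/(\pi(\theta^2+t^2))$. Put

$$h=2\pi/T,\qquad z_m(\theta)=e^{-h(\theta_{i(m)}+\mathrm it_m)},\qquad z_m^\star=z_m(\theta^\star),\qquad \mathbf g(z)=(z^k)_{k\ge1}.$$

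The Fourier coefficients $\int_0^Tx(t)e^{-\mathrm ihkt}dt$, $k\ge1$, form the sequence

$$y^\star=\sum_m\eta_m\,\mathbf g(z_m^\star).$$

All our results also allow complex $\eta_m$ in this formula. Sequences are measured in $\mathcal H=\ell^2(\{1,2,\dots\})$, with $\langle y,y'\rangle=h\sum_ky_k\overline{y'_k}$. We study the variable projection loss [9]

$$F(\theta)=\min_{c\in\mathbb C^n}\Big\|y^\star-\sum_mc_m\,\mathbf g(z_m(\theta))\Big\|^2,\qquad\theta\in\Theta^p.\tag{1}$$

Let $F_{\mathbb R}$ be the same minimum over $c\in\mathbb R^n$. By Parseval's identity, $F_{\mathbb R}$ is a multiple of the continuously sampled loss of [1], minimized over the amplitudes and the baseline. Allowing complex $c$ gives each fitted line a dispersive component. Once $\theta^\star$ is known, the amplitudes follow from $y^\star$ by a linear solve.

Write $a_i=\sum_{m\in\mathcal S_i}|\eta_m|^2$ for the energy of species $i$, with extreme values $a_{\min}$ and $a_{\max}$.

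**Assumption A.** The locations are independent and uniform on $[0,T)$. The quantities $p,\Theta,\theta^\star$ are fixed, $T\to\infty$, and $L_i/T\to\rho_i\in(0,\infty)$. The amplitudes are deterministic, $a_{\min}>0$, and $|\eta_m|\le T^{-\varepsilon}\sqrt{a_{i(m)}}$ for a fixed $\varepsilon>0$.

The last condition says that no line dominates its own species. It does not restrict the dynamic range between species. Under Assumption A, $\Delta$ is of order $1/T$.

Below, "w.h.p." means with probability tending to one. Positive constants $c,C,\tau_0$ depend only on $p,\Theta,\theta^\star,\rho$, and on the order of differentiation where relevant. We write $\Lambda$ for a factor $(\log T)^C$, $|\cdot|$ for the Euclidean norm, and $[\cdot]$ for coordinatewise projection onto $\Theta$.

## II. Main Results

### A. All-Pass Form of the Loss and Corrected Gradient

Let $S$ be the shift $(Sy)_k=y_{k+1}$, and put $r_i=e^{-h\theta_i}$ and $r_i^\star=e^{-h\theta_i^\star}$. Define

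$$\beta_r(\zeta)=\frac{r-\zeta}{1-r\zeta},\qquad b_m(z)=\beta_{r_{i(m)}}(e^{\mathrm iht_m}z),\qquad A_\theta=\prod_{m=1}^nb_m(S).$$

Thus $A_\theta$ is a cascade of $n$ first-order all-pass filters. It is classical [10], [11] that $F(\theta)=\|A_\theta y^\star\|^2$; see Lemma 4.

Let $\Pi_\theta$ be the orthogonal projector onto the span of the $\mathbf g(z_m(\theta))$. The projector onto one line of width $\vartheta$, averaged over its location, is

$$P(\vartheta)=\operatorname{diag}\big((1-e^{-2h\vartheta})e^{-2h\vartheta(k-1)}\big)_{k\ge1}.$$

For $j=1,\dots,p$, set $D_j=L_jP'(\theta_j)$. The *corrected gradient* for data $y$ is

$$\Psi_j(\theta)=\langle W_jy,y\rangle,\qquad W_j=-\partial_j\Pi_\theta+A_\theta^*D_jA_\theta.\tag{2}$$

For $y=y^\star$ it equals

$$\Psi_j^\star=\partial_jF+\langle D_jA_\theta y^\star,A_\theta y^\star\rangle.$$

Widening a line lowers $F$ partly because the line absorbs the misfit of its neighbors. The second term cancels this effect. It is in the spirit of the Onsager reaction term [12] and of adjusted profile scores [13].

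### B. Overlap Number and Overlap Matrix

A Lorentz line of unit height has area $\pi\theta$. The *overlap number*

$$\kappa=\pi\sum_{j=1}^p\rho_j\theta_j^\star$$

is therefore the average number of lines covering a point. To account for the search interval, define the *overlap matrix* $M(\theta)$ by

$$M_{ji}=d_j\,\omega_{ji},\qquad d_j=\frac{\theta_j^2-\theta_j^{\star2}}{4\theta_j^\star},\qquad\omega_{ji}=\frac{4\pi\rho_j\theta_i^{\star2}}{(\theta_j+\theta_i^\star)^2}.$$

The entry $M_{ji}$ depends only on $\theta_j$. Its derivative is a positive multiple of $\theta_j\theta_i^\star+\theta_j^{\star2}$, so

$$\partial_jM_{ji}>0.\tag{3}$$

Let $\lambda$ be the Perron eigenvalue of the positive matrix $M(\theta_+\mathbf 1)$. As $\theta_+\to\infty$, this matrix increases to the rank-one matrix $(\pi\rho_j\theta_i^{\star2}/\theta_j^\star)_{j,i}$, whose trace is $\kappa$. Hence

$$\lambda<\kappa,\qquad\lambda\uparrow\kappa\quad\text{as }\theta_+\to\infty.\tag{4}$$

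### C. Main Result Statements

Put $\alpha(\vartheta,\vartheta')=2/(\coth h\vartheta+\coth h\vartheta')$.

**Theorem 1 (Exact mean landscape).** *For independent uniform locations, every $T>0$ and all deterministic amplitudes,*

$$\mathbb EF(\theta)=\sum_{i=1}^p\frac{h\,a_i}{e^{2h\theta_i^\star}-1}\,\frac{\sinh^2\frac h2(\theta_i-\theta_i^\star)}{\sinh^2\frac h2(\theta_i+\theta_i^\star)}\prod_{j=1}^p\big(1-\alpha(\theta_j,\theta_i^\star)\big)^{L_j-\mathbf 1_{i=j}}.$$

Under Assumption A, this is asymptotic to $f=\sum_iw_i$, where

$$w_i=a_i(\theta_i-\theta_i^\star)^2\gamma_i,\qquad\gamma_i=\frac{1}{2\theta_i^\star(\theta_i+\theta_i^\star)^2}\exp\Big(-4\pi\sum_j\frac{\rho_j\theta_j\theta_i^\star}{\theta_j+\theta_i^\star}\Big).\tag{5}$$

The next theorem concerns the actual loss of a single spectrum. A point of $\Theta^p$ is *stationary* if no feasible direction has a negative derivative.

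**Theorem 2 (Sharp threshold).** *Under Assumption A, each of the following holds w.h.p.*

1. *At every density, $F_{\mathbb R}(\theta)\ge F(\theta)\ge c\sum_ia_i(\theta_i-\theta_i^\star)^2$ on $\Theta^p$.*
2. *If $\lambda<1$, and in particular if $\kappa\le1$, then $\theta^\star$ is the only stationary point of $F$ on $\Theta^p$. For all $\tau\in(0,\tau_0]$ and $\theta^0\in\Theta^p$, the iterates $\theta^{k+1}=[\theta^k-\tau\nabla F(\theta^k)/a_{\max}]$ satisfy*
$$|\theta^k-\theta^\star|\le C(1-c\tau a_{\min}/a_{\max})^k.$$
3. *If $\lambda>1$, then for suitable positive amplitudes, constant within each species and independent of $T$, the point $\theta_+\mathbf 1$ is a strict non-global local minimizer of $F$ on $\Theta^p$.*
4. *At every density, if $a_{\max}/a_{\min}$ stays bounded, then every local minimizer of $F$ other than $\theta^\star$ has a coordinate equal to $\theta_+$.*

By (4), the landscape is benign for all amplitudes and all search intervals if and only if $\kappa\le1$. For one species the mechanism is explicit. With $u=(\theta-\theta^\star)/(\theta+\theta^\star)\in(-1,1)$, one has $f\propto u^2e^{-2\kappa u}$. A barrier appears at $u=1/\kappa$ exactly when $\kappa>1$, and beyond it descent keeps widening the lines.

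We now allow noisy data

$$y=y^\star+\sigma\xi+\tilde y.$$

Here the $\xi_k$ are independent circular complex Gaussians of variance $1/h$, independent of the locations, as produced by white noise on $x$. The perturbation $\tilde y\in\mathcal H$ is arbitrary. The matrix entries of $W_j$ and of its derivatives decay exponentially in both indices, so (2) is almost surely well defined and smooth.

**Theorem 3 (Global convergence at every density).** *Under Assumption A, with no restriction on $\kappa$, the following holds w.h.p. For all $\tilde y\in\mathcal H$, $\tau\in(0,\tau_0]$ and $\theta^0\in\Theta^p$, the iterates*

$$\theta^{k+1}=[\theta^k-\tau\Psi(\theta^k)/a_{\max}]\tag{6}$$

*satisfy, for all $k\ge0$,*

$$|\theta^k-\theta^\star|\le\Big(1-c\tau\frac{a_{\min}}{a_{\max}}\Big)^k|\theta^0-\theta^\star|+\frac{\Lambda R}{a_{\min}},$$

*where $R=(\sigma+\|\tilde y\|)(\sqrt{a_{\max}}+\sigma\sqrt T+\|\tilde y\|)$.*

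Without noise, recovery is exact, and the convergence rate does not depend on $\Delta$ or on the number of lines.

For amplitudes of order one and $\tilde y=0$, the limiting error is at most $\Lambda\sigma(1+\sigma)/\sqrt T$. For bounded $\sigma$ this is optimal up to $\Lambda$. Indeed, even with known amplitudes, the Kullback–Leibler divergence between widths $\theta$ and $\theta'$ is at most $CT|\theta-\theta'|^2/\sigma^2$, so Le Cam's two-point bound gives an error of order $\sigma/\sqrt T$.

The term $\tilde y$ covers sampling. Given $N$ equispaced samples of $x$, keep the discrete Fourier coefficients with $k<N/2$ and set the others to zero. Summing the geometric tails gives $\|\tilde y\|\le C\sqrt T\|\eta\|_1e^{-\pi\theta_-N/T}$. For amplitudes of order one, $O(\log T)$ samples per line therefore make this error polynomially small.

## III. Proofs of Theorems 1–3

The proofs rest on one cancellation: after filtering by $A_\theta$, the residuals of distinct lines are exactly uncorrelated, however much the lines overlap.

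### A. The Mean Landscape

**Lemma 4.** *If the locations are distinct, then $A_\theta A_\theta^*=I$ and $A_\theta^*A_\theta=I-\Pi_\theta$.*

*Proof.* Identify $\mathcal H$ with the Hardy space of the disc through $y\mapsto\sqrt h\sum_ky_k\zeta^{k-1}$. Then $S^*$ is multiplication by $\zeta$, and $A_\theta^*$ is multiplication by a Blaschke product of degree $n$. So $A_\theta^*$ is an isometry whose range has codimension $n$. Since $S\mathbf g(z)=z\mathbf g(z)$,

$$A_\theta\,\mathbf g(z)=\Big(\prod_mb_m(z)\Big)\mathbf g(z).\tag{7}$$

The $n$-dimensional kernel of $A_\theta$ thus contains the $n$ independent vectors $\mathbf g(z_m(\theta))$, and equals their span. ∎

Define $B_m=\prod_{\ell\ne m}b_\ell(z_m^\star)$. For $m\in\mathcal S_i$, the omitted factor is

$$b_m(z_m^\star)=-\frac{\sinh\frac h2(\theta_i-\theta_i^\star)}{\sinh\frac h2(\theta_i+\theta_i^\star)}=:(\theta_i-\theta_i^\star)\,q_i(\theta_i).$$

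Set $D_0=I$, $\hat\eta_m=\eta_m/\sqrt{a_{i(m)}}$ and $s_i=\sqrt{a_i}\,(\theta_i-\theta_i^\star)$. For $j=0,\dots,p$, define

$$K^j_{mm'}=\langle D_j\mathbf g(z_m^\star),\mathbf g(z_{m'}^\star)\rangle,\qquad X^j_{ii'}=\sum_{m\in\mathcal S_i}\sum_{m'\in\mathcal S_{i'}}\hat\eta_m\overline{\hat\eta_{m'}}\,B_m\overline{B_{m'}}\,K^j_{mm'},$$

and let $\Gamma^j_{ii'}=q_iq_{i'}\operatorname{Re}X^j_{ii'}$. In Theorem 1, terms with $a_i=0$ are simply dropped. Lemma 4 and (7) give

$$F=s^\top\Gamma^0s,\qquad\Psi_j^\star=\partial_jF+s^\top\Gamma^js\quad(j\ge1).\tag{8}$$

With $Z=z_m^\star\overline{z_{m'}^\star}$, summing geometric series gives

$$K^0_{mm'}=\frac{hZ}{1-Z},\qquad K^j_{mm'}=hL_j\,\partial_j\frac{(1-r_j^2)Z}{1-r_j^2Z}\quad(j\ge1).\tag{9}$$

**Lemma 5.** *If $m\ne m'$, then $\mathbb E[B_m\overline{B_{m'}}K^j_{mm'}]=0$ for $j=0,\dots,p$. If $m\in\mathcal S_i$, then*

$$\mathbb E|B_m|^2=\prod_j\big(1-\alpha(\theta_j,\theta_i^\star)\big)^{L_j-\mathbf 1_{i=j}}.$$

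*Proof.* The Taylor coefficients of $\beta_r$ are real. They equal $r$ for $k=0$ and $-(1-r^2)r^{k-1}$ for $k\ge1$. For $\ell\notin\{m,m'\}$ and $r=r_{i(\ell)}$, averaging over $t_\ell$ therefore gives

$$\mathbb E_{t_\ell}\big[b_\ell(z_m^\star)\overline{b_\ell(z_{m'}^\star)}\big]=r^2+\frac{(1-r^2)^2Z}{1-r^2Z}=1-\frac{(1-r^2)(1-Z)}{1-r^2Z}.\tag{10}$$

For $m=m'\in\mathcal S_i$ this equals $1-\alpha(\theta_{i(\ell)},\theta_i^\star)$. Independence yields the second claim.

Now let $m\ne m'$ belong to species $i$ and $i'$. Put $\zeta=e^{\mathrm ih(t_{m'}-t_m)}$, so that $Z=r_i^\star r_{i'}^\star\zeta$. The two factors of $B_m\overline{B_{m'}}$ not covered by (10) are

$$b_{m'}(z_m^\star)=\beta_{r_{i'}}(r_i^\star\zeta),\qquad\overline{b_m(z_{m'}^\star)}=\beta_{r_i}(r_{i'}^\star\zeta).$$

These factors, the averages (10) and the kernels (9) are all holomorphic in $\zeta$ near the closed unit disc. The kernels vanish at $\zeta=0$. Hence the conditional expectation given $t_m,t_{m'}$ is a holomorphic function of $\zeta$ that vanishes at $0$. Since $\zeta$ is uniform on the unit circle, its mean is zero. ∎

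For $m\in\mathcal S_i$, (9) reads

$$K^0_{mm}=\frac h{e^{2h\theta_i^\star}-1},\qquad K^j_{mm}=K^0_{mm}\,L_j\,\partial_j\alpha(\theta_j,\theta_i^\star)\quad(j\ge1).\tag{11}$$

Theorem 1 follows from (8), (11) and Lemma 5. ∎

### B. Concentration

Set $\omega_{0i}=1$.

**Lemma 6.** *Under Assumption A, there is a sequence $\delta_T\to0$ such that w.h.p.*

$$\big\|\Gamma^j-\operatorname{diag}(\omega_{ji}\gamma_i)_i\big\|_{C^2(\Theta^p)}\le\delta_T,\qquad j=0,\dots,p.$$

*Proof.* *Step 1: the mean.* The functions $q_i$, $K^0_{mm}$ and $\alpha/h$ extend analytically to $h=0$. Their values there are $-1/(\theta_i+\theta_i^\star)$, $1/(2\theta_i^\star)$ and $2\vartheta\vartheta'/(\vartheta+\vartheta')$. Also $hL_j\to2\pi\rho_j$. By Lemma 5 and (11), $\mathbb E\Gamma^j$ is diagonal and converges to the stated limit in $C^2$. It remains to bound the fluctuations of each $X=X^j_{ii'}$.

*Step 2: pointwise bounds.* Put

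$$\varphi(t)=\frac1{1+\operatorname{dist}(t,T\mathbb Z)},\qquad\varphi_{m\ell}=\varphi(t_m-t_\ell),\qquad\Sigma=1+\sup_t\sum_\ell\varphi(t-t_\ell).$$

Divide the circle into $\lceil T\rceil$ equal arcs. The number of lines in each arc is binomial with bounded mean. Outside an event of probability smaller than any negative power of $T$, each arc therefore holds at most $\log^2T$ lines, and then $\Sigma\le C\log^3T$. Since $\Sigma\le n+1$ always, every fixed moment of $\Sigma$ is at most $\Lambda$.

The identity $|1-re^{\mathrm i\phi}|^2=(1-r)^2+4r\sin^2(\phi/2)$ gives

$$|1-e^{-h(\vartheta+\mathrm it)}|\ge ch/\varphi(t)$$

for $\vartheta$ in any fixed compact subset of $(0,\infty)$. Apply this to (9) and to $1-\beta_r(\zeta)=(1-r)(1+\zeta)/(1-r\zeta)$, noting that $1-r$ and all its $\theta$-derivatives are $O(h)$. For every multi-index $\mu$, including $\mu=0$, we obtain

$$|\partial^\mu(1-b_\ell(z))|\le C\varphi(t-t_\ell),\qquad|\partial^\mu K^j_{mm'}|\le C\varphi_{mm'},\tag{12}$$

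where $z=e^{-\mathrm iht}$ or $z=r_i^\star e^{-\mathrm iht}$. Since $|b_\ell(z)|\le1$, Leibniz's rule gives, for any set $J$ of lines,

$$\Big|\partial^\mu\prod_{\ell\in J}b_\ell(z)\Big|\le C\Sigma^{|\mu|}.\tag{13}$$

*Step 3: variance.* Form $X^{(\ell)}$ from $X$ by deleting the terms with $\ell\in\{m,m'\}$ and replacing $b_\ell$ by $1$ in the others. Then $X^{(\ell)}$ does not depend on $t_\ell$.

By (12) and (13), the derivative $\partial^\mu$ of the $(m,m')$ term changes by at most

$$C\Sigma^{|\mu|}\,|\hat\eta_m\hat\eta_{m'}|\,\varphi_{mm'}(\varphi_{m\ell}+\varphi_{m'\ell}).$$

This also covers the deleted terms, because $\varphi_{\ell\ell}=1$. Summing over all pairs of lines,

$$|\partial^\mu(X-X^{(\ell)})|\le C\Sigma^{|\mu|}Y_\ell,\qquad Y_\ell=\sum_{m,m'}|\hat\eta_m\hat\eta_{m'}|\,\varphi_{mm'}\varphi_{m\ell}.$$

Assumption A gives $Y_\ell\le T^{-2\varepsilon}\Sigma^2$. From $2|\hat\eta_m\hat\eta_{m'}|\le|\hat\eta_m|^2+|\hat\eta_{m'}|^2$ and $\sum_m|\hat\eta_m|^2=p$, we also get $\sum_\ell Y_\ell\le p\Sigma^2$. The Efron–Stein inequality [14, Thm. 3.1] now yields

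$$\mathbb E|\partial^\mu(X-\mathbb EX)|^2\le\sum_\ell\mathbb E|\partial^\mu(X-X^{(\ell)})|^2\le\Lambda T^{-2\varepsilon}.$$

*Step 4: uniformity.* The Sobolev embedding on the box states that

$$\|\phi\|^2_{C^2(\Theta^p)}\le C\sum_{|\mu|\le p+2}\int_{\Theta^p}|\partial^\mu\phi|^2.\tag{14}$$

Hence $\mathbb E\|X-\mathbb EX\|_{C^2}^2\le\Lambda T^{-2\varepsilon}$. Markov's inequality concludes the proof. ∎

### C. Proof of Theorem 2

Differentiating (5) gives

$$\partial_jf=\chi_j-\sum_i\omega_{ji}w_i,\qquad\chi_j=\frac{4\theta_j^\star}{\theta_j+\theta_j^\star}\,a_j\gamma_j(\theta_j-\theta_j^\star).\tag{15}$$

Since $d_j\chi_j=w_j$, it follows that

$$d_j\,\partial_jf=w_j-\sum_iM_{ji}w_i.\tag{16}$$

Work on the event of Lemma 6, with $T$ large. By (8), uniformly on $\Theta^p$,

$$|F-f|\le C\delta_T|s|^2,\qquad|\partial_jF-\partial_jf|+|\Psi_j^\star-\chi_j|\le C\delta_T\big(\sqrt{a_j}\,|s|+|s|^2\big).$$

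Using $\sqrt{a_j}\,|\theta_j-\theta_j^\star|\le|s|\le C\sqrt{a_{\max}}$, we deduce

$$|\theta_j-\theta_j^\star|\,\big(|\partial_jF-\partial_jf|+|\Psi_j^\star-\chi_j|\big)\le C\delta_T|s|^2,\tag{17}$$

$$|\nabla F|+|\Psi^\star|\le C\sqrt{a_{\max}}\,|s|.\tag{18}$$

*Part 1.* The $\gamma_i$ are bounded below on $\Theta^p$, so $f\ge c|s|^2$. The same then holds for $F$. The inequality $F_{\mathbb R}\ge F$ is immediate.

*Part 2.* Let $l$ be a positive left Perron vector of $M(\theta_+\mathbf 1)$. By (3), $\sum_jl_jM_{ji}(\theta)\le\lambda l_i$ on $\Theta^p$. Since $|d_j|\le C|\theta_j-\theta_j^\star|$, (16) and (17) give

$$\sum_jl_jd_j\,\partial_jF\ge(1-\lambda)\sum_il_iw_i-C\delta_T|s|^2\ge c|s|^2.\tag{19}$$

The direction $-(l_jd_j)_j$ is feasible, because $d_j$ has the sign of $\theta_j-\theta_j^\star$. So no point other than $\theta^\star$ is stationary.

For the rate, define on $\mathbb R^p$

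$$V(\theta)=\sum_jl_j\int_{\theta_j^\star}^{\theta_j}d_j([\vartheta])\,d\vartheta.$$

Its gradient is Lipschitz, projection onto $\Theta^p$ does not increase it, and it is comparable to $|\theta-\theta^\star|^2$ on $\Theta^p$. By (18) and (19), for $\tau\le\tau_0$,

$$V(\theta^{k+1})\le V(\theta^k)-(c\tau-C\tau^2)\frac{|s(\theta^k)|^2}{a_{\max}}\le\Big(1-c'\tau\frac{a_{\min}}{a_{\max}}\Big)V(\theta^k).$$

*Part 3.* Let $w^\circ$ be a positive right Perron vector of $M(\theta_+\mathbf 1)$. Give every line of species $i$ the amplitude $\bar\eta_i>0$ defined by

$$\rho_i\bar\eta_i^2(\theta_+-\theta_i^\star)^2\gamma_i(\theta_+\mathbf 1)=w_i^\circ.$$

Assumption A holds, and $w_i(\theta_+\mathbf 1)/T\to w_i^\circ$. By (16) and (17), at $\theta_+\mathbf 1$,

$$d_j\,\partial_jF/T\longrightarrow(1-\lambda)w_j^\circ<0.$$

All partial derivatives are thus negative at the upper corner of the box, which is a strict local minimizer. It is not global, by part 1.

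*Part 4.* Suppose the claim fails on the event of Lemma 6 for arbitrarily large $T$. Then there are local minimizers $\theta^{(T)}\ne\theta^\star$ with all coordinates below $\theta_+$. Rescale so that $a_{\max}=1$. Along a subsequence, the $a_i$ converge to positive limits, $\theta^{(T)}\to\theta$, and $F\to f$ in $C^2$, where $f$ uses the limiting energies.

First suppose $\theta=\theta^\star$. Then $\theta^{(T)}$ is eventually interior, so $\nabla F(\theta^{(T)})=0$. But $M(\theta^{(T)})\to0$, so (16) and (17) give $\sum_jd_j\partial_jF>0$ at that point. This is a contradiction.

Now suppose $\theta\ne\theta^\star$. Every coordinate of $\theta^{(T)}$ can be increased, so $\partial_jf(\theta)\ge0$ for all $j$. Some $w_i(\theta)$ is positive, so (15) forces $\chi_j>0$. That is, $\theta_j>\theta_j^\star$ for all $j$. Hence $\theta^{(T)}$ is eventually interior, and

$$\nabla f(\theta)=0,\qquad\nabla^2f(\theta)\succeq0.$$

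Near $\theta$, put $\phi_i=\log w_i$. Then $\partial_j\phi_i=(\mathbf 1_{i=j}-M_{ji})/d_j$ depends only on $\theta_j$, and

$$\nabla^2f=\sum_iw_i\nabla\phi_i\nabla\phi_i^\top+\sum_iw_i\nabla^2\phi_i.$$

The first matrix is singular, because $\sum_iw_i\nabla\phi_i=\nabla f=0$ is a linear relation among $p$ vectors of $\mathbb R^p$. The second matrix is diagonal, with entries

$$-\frac{d_j'}{d_j}\,\partial_jf-\frac1{d_j}\sum_iw_i\,\partial_jM_{ji}.$$

These are negative, by (3) and $\nabla f=0$. So $\nabla^2f$ is negative on the kernel of the first matrix, a contradiction. ∎

### D. Proof of Theorem 3

*Noiseless field.* By (15) and (17), at every density,

$$(\theta-\theta^\star)^\top\Psi^\star\ge\sum_j\frac{4\theta_j^\star}{\theta_j+\theta_j^\star}\,w_j-C\delta_T|s|^2\ge c|s|^2.$$

Expanding the square and using (18), we get for $\tau\le\tau_0$

$$\Big|\theta-\theta^\star-\frac{\tau\Psi^\star(\theta)}{a_{\max}}\Big|\le\Big(1-c\tau\frac{a_{\min}}{a_{\max}}\Big)|\theta-\theta^\star|.\tag{20}$$

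*Operator bounds.* For $\phi$ holomorphic near the closed disc, $\|\phi(S)\|\le\sup_{|z|=1}|\phi(z)|$. So (13) and Lemma 4 give

$$\|\partial^\mu A_\theta\|+\|\partial^\mu\Pi_\theta\|\le C\Sigma^{|\mu|}.$$

Let $G$ have columns $\mathbf g(z_m(\theta))$, so that $\Pi_\theta=G(G^*G)^{-1}G^*$. The range of $\partial^\mu\Pi_\theta$ lies in the span of the columns and their derivatives up to order $|\mu|$. Its rank is therefore at most $(|\mu|+1)n$.

The $k$-th entry of $P(\vartheta)$ is $e^{-2h\vartheta(k-1)}-e^{-2h\vartheta k}$. By the mean value theorem and $hL_j=O(1)$, the $k$-th entry of $\partial^\mu D_j$ has modulus at most $Ce^{-hk\theta_-}$. Consequently,

$$\|\partial^\mu W_j\|\le C\Sigma^{|\mu|+1},\qquad\|\partial^\mu W_j\|_{\mathrm{HS}}\le C\Sigma^{|\mu|+1}\sqrt T.\tag{21}$$

Moreover $\operatorname{tr}\Pi_\theta=n$, $\operatorname{tr}P(\vartheta)=1$ and $A_\theta A_\theta^*=I$. Hence $\operatorname{tr}W_j=0$ for all $\theta$, and the noise creates no bias. Finally, (12) gives $\|y^\star\|^2\le C\Sigma a_{\max}$.

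*Noise terms.* Conditionally on the locations, and using the vanishing trace,

$$\mathbb E_\xi|\langle\partial^\mu W_jy^\star,\xi\rangle|^2=\|\partial^\mu W_jy^\star\|^2,$$

$$\mathbb E_\xi|\langle\partial^\mu W_j\xi,\xi\rangle|^2=\mathbb E_\xi\|\partial^\mu W_j\xi\|^2=\|\partial^\mu W_j\|_{\mathrm{HS}}^2.$$

Apply (14), which extends to $\mathcal H$-valued functions by summing over coordinates. With (21), the moment bounds on $\Sigma$ and Markov's inequality, we obtain w.h.p., uniformly in $\theta$,

$$|\langle W_jy^\star,\xi\rangle|+\|W_jy^\star\|\le\Lambda\sqrt{a_{\max}},\qquad|\langle W_j\xi,\xi\rangle|+\|W_j\xi\|\le\Lambda\sqrt T,\qquad\|W_j\|\le\Lambda.$$

Now expand

$$\Psi_j-\Psi_j^\star=2\sigma\operatorname{Re}\langle W_jy^\star,\xi\rangle+\sigma^2\langle W_j\xi,\xi\rangle+2\operatorname{Re}\langle W_j(y^\star+\sigma\xi),\tilde y\rangle+\langle W_j\tilde y,\tilde y\rangle.$$

It follows that $\sup_\theta|\Psi-\Psi^\star|\le\Lambda R$ for every $\tilde y$. Projection onto $\Theta^p$ is non-expansive, so (20) gives

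$$|\theta^{k+1}-\theta^\star|\le\Big(1-c\tau\frac{a_{\min}}{a_{\max}}\Big)|\theta^k-\theta^\star|+\frac{\tau\Lambda R}{a_{\max}}.$$

Summing the geometric series proves the theorem. ∎

## IV. Examples and Applications

### A. Why the Amplitudes Are Relaxed

One close pair can spoil the real program of [1], however many isolated lines are present.

**Proposition 7.** *Let $p=2$, $L_1=L_2=L\ge2$ and $\theta_1^\star<\theta_2^\star$, with all amplitudes equal to $1$. Place one line of species 1 at $0$ and one of species 2 at $\Delta$. Place the others at the points $kT/(2L-1)$, $1\le k\le2L-2$. For $T$ large enough, and then $\Delta>0$ small enough, $F_{\mathbb R}$ has a non-global local minimizer on $\Theta^2$. If $L$ exceeds a constant depending on $\Theta$, then $F$ has no stationary point other than $\theta^\star$ on the same instance.*

*Proof.* Write $\mathbf g_\vartheta=\mathbf g(e^{-h\vartheta})$. On the diagonal $\theta_1=\theta_2=\vartheta$, the real span of the close pair tends to that of $\mathbf g_\vartheta$ and $\mathrm i\,\partial_\vartheta\mathbf g_\vartheta$ as $\Delta\to0$. Call the limiting loss $F_{\rm odd}(\vartheta)$. The convergence is uniform in $\vartheta$.

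If instead $\Delta\to0$ first and then $\theta_1\downarrow\theta_2=\vartheta$, the span tends to that of $\mathbf g_\vartheta$ and $\partial_\vartheta\mathbf g_\vartheta$. Call this limiting loss $F_{\rm even}(\vartheta)$.

As $T\to\infty$, distinct sites become orthogonal and $\langle\mathbf g_\vartheta,\mathbf g_{\vartheta'}\rangle\to1/(\vartheta+\vartheta')$, together with derivatives. Imaginary sequences are orthogonal over $\mathbb R$ to real ones. The derivative of $\mathbf g_\vartheta/\|\mathbf g_\vartheta\|$ is orthogonal to $\mathbf g_\vartheta$ and has limiting norm $1/(2\vartheta)$. With $v_i(\vartheta)=\sqrt{2\vartheta}/(\vartheta+\theta_i^\star)$, the uniform limits are therefore

$$F_{\rm odd}^\infty=\text{const}-(L-1)(v_1^2+v_2^2)-(v_1+v_2)^2,\qquad F_{\rm even}^\infty=F_{\rm odd}^\infty-4\vartheta^2(v_1'+v_2')^2.$$

Since $v_i'$ has the sign of $\theta_i^\star-\vartheta$, a minimizer $\bar\vartheta$ of $F_{\rm odd}^\infty$ lies in $(\theta_1^\star,\theta_2^\star)$. If $v_1'+v_2'$ vanished there, stationarity would give $(v_1-v_2)v_1'=0$. This is impossible, because $v_1>v_2$ and $v_1'<0$. Hence $F_{\rm even}^\infty(\bar\vartheta)<\min F_{\rm odd}^\infty$.

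Choose $T$ large, then $\theta_1$ slightly above $\bar\vartheta$, then $\Delta$ small. We obtain

$$F_{\mathbb R}(\theta_1,\bar\vartheta)<\min_\vartheta F_{\mathbb R}(\vartheta,\vartheta).$$

The minimum over the triangle $\{\theta_1\ge\theta_2\}$ is thus attained off the diagonal, at a local minimizer on $\Theta^2$. Its value is positive, since atoms with distinct nodes are independent and $\theta^\star$ is outside the triangle.

For $F$, let $T\to\infty$ in (12), uniformly over $\Delta\le1$. Terms of $X^0$ joining different sites vanish, $B_m\to1$ for isolated lines, and the pair contributes $O(1/L)$. These statements hold in $C^1$. So the bound on $\partial_jF$ in (17) holds with $\rho=0$ and $\delta_T=C/L$. By (16), $\sum_jd_j\partial_jF\ge(c-C/L)|s|^2$, which proves the last claim. ∎

A local minimizer of $F_{\mathbb R}$, paired with its optimal amplitudes, is also a local minimizer of the joint least-squares loss.

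### B. Application to Spectroscopy

Formula (5) gives the exact statistical price of overlap. With unknown complex amplitudes, the Fisher information for the widths is $\nabla^2F(\theta^\star)/\sigma^2$. By (8) and Lemma 6, the Cramér–Rao bound for $\theta_i$ is, w.h.p.,

$$(1+o(1))\,\frac{4\sigma^2\theta_i^{\star3}}{a_i}\exp\Big(4\pi\sum_j\frac{\rho_j\theta_j^\star\theta_i^\star}{\theta_j^\star+\theta_i^\star}\Big).$$

For equal widths, overlap multiplies the bound by $e^{2\kappa}$.

In LIBS the final targets are the concentrations. When the amplitudes of a species are proportional to its concentration, it suffices to estimate the total intensity $I_i=\sum_{m\in\mathcal S_i}\eta_m$. Define

$$\hat I_i(\theta)=\sum_{m\in\mathcal S_i}\frac{\langle y,\mathbf g(z_m(\theta))\rangle}{\|\mathbf g(z_m(\theta))\|^2}.$$

**Corollary 8.** *Under Assumption A, let the amplitudes lie in a fixed compact subset of $(0,\infty)$, let $\sigma$ be bounded, and let $\tilde y=0$. For fixed $\tau\in(0,\tau_0]$, $O(\log T)$ steps of (6) from any initialization give, w.h.p., $|\hat I_i(\theta^k)/I_i-1|\le\Lambda/\sqrt T$.*

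*Proof.* Expand $y$ over the lines $m'$. The terms with $m'=m$ sum to

$$I_i\,\frac{e^{2h\theta_i}-1}{e^{h(\theta_i+\theta_i^\star)}-1}=I_i\big(1+O(|\theta_i-\theta_i^\star|)\big).$$

Each of the $O(T^2)$ other terms is a power series in $e^{\mathrm ih(t_m-t_{m'})}$ without constant term, with second moment $O(h)$. Different ordered pairs involve different characters, so these terms are orthogonal. Their sum and the noise term thus have second moment $O(T)$, as do their $\theta$-derivatives. By (14), they are w.h.p. at most $\Lambda\sqrt T$, uniformly in $\theta$. Since $I_i$ is of order $T$, Theorem 3 concludes the proof. ∎

## V. Conclusion

For randomly placed Lorentz lines, the difficulty of PSF unmixing is set by the line density rather than by the minimal separation. The relaxed projected loss is benign for all amplitudes and search intervals exactly when at most one line covers a point on average. The corrected descent (6) converges globally at every density and is stable in noise.

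The landscape and convergence results are asymptotic in the number of lines, and their constants deteriorate exponentially with the density. The proofs use the rational form of the Lorentz kernel and the independence of the locations. Whether similar thresholds hold for Voigt profiles, or for deterministic line lists under an equidistribution condition, remains open.
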